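# Maximum Likelihood Identification of Rational Systems from Batched Binary-Valued Observations: Convergence under Minimal Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract:** A stable single-input rational system is driven by a bounded deterministic input, disturbed by Gaussian noise, and observed through a binary sensor with unknown threshold. Let $\lambda_N$ be the smallest eigenvalue of the Gram matrix of the lagged inputs and a constant. We prove that the global Maximum Likelihood (ML) estimate is strongly consistent if and only if $\lambda_N\to\infty$, a condition that every estimator needs. The divergence may be arbitrarily slow. The error is $O(\sqrt{\log\log\lambda_N/\lambda_N})$, uniformly over inputs and data lengths, and the estimate is asymptotically efficient. Consistency and the rate persist when the same criterion is used with coloured noise. Although the criterion is not concave, an iterative algorithm that needs no initial guess reaches its global maximum at an exponential rate independent of the data length. The results also hold for output-error least squares with exact outputs and unbounded inputs. With two inputs, strong consistency can fail.

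**Keywords:** Binary-valued observation, maximum likelihood estimate, rational system, minimal excitation, strong consistency, exponential rate.

## 1. INTRODUCTION

A binary sensor reports only which side of a threshold the output lies on. Identification from such data was studied by Wang et al. (2003), and Godoy et al. (2011) applied the ML criterion and the Expectation Maximization (EM) algorithm to it. For finite impulse response (FIR) models with a known threshold, Bi and Zhao (2014) characterized when the ML estimate exists and proved that EM reaches it exponentially fast. They examined consistency by simulation, and left unknown thresholds and general linear models for future work. The underlying question is this: *for which inputs does ML recover a general linear system from binary data, and can the estimate then be computed?*

Much is known when the parameter enters linearly. Lai, Robbins and Wei (1979) proved that least squares with deterministic regressors is strongly consistent as soon as the smallest Gram eigenvalue diverges. Chen et al. (1999) gave a counterpart for quasi-likelihood estimates in generalized linear models. For binary regression with feedback, Zhang et al. (2022) obtained consistency under the condition $\log\lambda_{\max}=o(\lambda_{\min})$ of Lai and Wei (1982). Li et al. (2026) obtained an efficient projection-free recursion under persistent excitation.

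A system with unknown poles is nonlinear in its parameter, and the known results ask for much more. With quantized outputs, Marelli et al. (2013) and Song (2018) use persistent or independent random inputs. With exact outputs, the standard theory assumes quasi-stationary, persistently exciting inputs (Ljung, 1999). General theorems on nonlinear regression (Wu, 1981; Jacob, 2010) rest on a strong law that is uniform in the parameter. That law can fail under weak excitation, as Remark 2 shows.

This paper proves a Lai–Robbins–Wei theorem for rational systems. Divergence of one eigenvalue, computed from the input alone, is necessary and sufficient for strong consistency. It also yields an iterated logarithm rate, efficiency for white noise, uniqueness of the maximum, and an exponentially convergent algorithm. To our knowledge the result is new for systems with poles even when the output is measured exactly.

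The proof rests on a property of single-input systems. A weakly exciting input nearly satisfies a linear recursion. Division by that recursion shows that *all* model outputs lie within $O(\sqrt{\lambda_N})$ of a single tangent space, however large the outputs are. The worst noise fluctuations are therefore absorbed by that space and cannot disturb the weakly excited parameters. With two inputs this mechanism breaks down.

Section 2 sets out the model and the algorithm. Section 3 establishes the geometric property. Section 4 treats consistency and efficiency, and Section 5 treats the algorithm. Section 6 covers exact outputs and the two-input counterexample, and Section 7 concludes.

## 2. PROBLEM FORMULATION

### 2.1 Binary-valued rational system

Let $z$ be the backward shift. The system is

$$y_k=\frac{B(z)}{A(z)}u_k+e_k,\qquad s_k=I_{[y_k\le C]},\qquad 1\le k\le N, \tag{1}$$

where $A(z)=1+a_1z+\dots+a_pz^p$ and $B(z)=b_0+\dots+b_qz^q$. Put $\kappa=A(1)C$, $d=p+q$ and $n=d+2$. The unknown parameter is $\theta=(a,b,\kappa)\in\mathbb R^n$, with true value $\theta^*$.

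**Assumption 1.** The point $\theta^*$ is interior to a known compact set $\Theta$, and no $A_\theta$ with $\theta\in\Theta$ vanishes in $|z|\le1$. The true polynomials $A^*,B^*$ are coprime, and $\deg A^*=p$ or $\deg B^*=q$.

**Assumption 2.** The input is deterministic, $u_k=0$ for $k\le0$, and $|u_k|\le M$ for some $M\ge1$.

**Assumption 3.** The noise is a centred Gaussian sequence with $Ee_k^2=1$. For some $\sigma\ge1$, its covariance matrices have all their eigenvalues in $[1/\sigma,\sigma]$.

*Remark 1.* Unit variance fixes the scale, which binary data cannot determine. Assumption 3 admits stationary ARX, ARMAX and Box–Jenkins disturbances without zeros on the unit circle. The noise correlations need not be known.

**Definition 1.** The *excitation* of the input is

$$\lambda_N=\lambda_{\min}\Big(\sum_{k=1}^N\psi_k\psi_k^T\Big),\qquad \psi_k=(1,u_k,\dots,u_{k-d})^T .$$

*Remark 2.* Take a unit step plus isolated unit pulses, $j_N$ of them up to time $N$. Then $\lambda_N$ is of order $j_N$ and can diverge arbitrarily slowly, while $\lambda_{\max}$ is of order $N$. Let $p=q=0$, let the noise be white, and consider the output perturbation $v_k=r(u_k-1)+\sqrt{j_N/N}$ with $r\ne0$ fixed. If $j_N=o(\log\log N)$, the law of the iterated logarithm shows that $\sum_{k\le N} e_kv_k/\sum_{k\le N} v_k^2$ is almost surely unbounded. So there is no strong law that is uniform away from $\theta^*$.

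### 2.2 Maximum likelihood criterion

Define the two-sided sequence

$$x(\theta)=\frac{B_\theta}{A_\theta}u-C_\theta=\frac{B_\theta u-\kappa_\theta}{A_\theta}.$$

Let $F$ be the standard normal distribution function and $\tau_k=1-2s_k$. Set

$$L_N(x)=\sum_{k=1}^N\log F(\tau_kx_k),\qquad l_N(\theta)=L_N(x(\theta)),\qquad \hat\theta_N\in\arg\max_\Theta l_N . \tag{2}$$

For white noise, $l_N$ is the log-likelihood. For coloured noise we keep the same criterion, as in Poirier and Ruud (1988), and still call $\hat\theta_N$ the ML estimate. We use the fact that $0<-(\log F)''<1$ (Bi and Zhao, 2014, Lemma 1).

### 2.3 Iterative estimate algorithm

Write $|\cdot|$ for the Euclidean norm of a coefficient vector, and $\|v\|^2=\langle v,v\rangle=\sum_{k=1}^Nv_k^2$. Fix $\rho\in(0,1)$ such that no $A_\theta$, $\theta\in\Theta$, vanishes in $|z|\le1/\rho$. For a filter $H=\sum_{j\ge0}H_jz^j$ let $|H|_*=\sum_j|H_j|\rho^{-j}$.

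A *signal* is a sequence $v=Hu+\gamma$ with $\gamma$ constant and $|H|_*<\infty$. Its norm $|v|_*$ is the infimum of $|H|_*+|\gamma|$ over such representations. Fix $D\ge1$ with $|B_\theta/A_\theta|_*+|C_\theta|\le D$ on $\Theta$. Let $\mathscr X\subset\mathbb R^N$ be the polytope formed by the restrictions of the signals with $|v|_*\le D$, and put

$$\epsilon=\min_{|t|\le MD}\{-(\log F)''(t)\}\in(0,1).$$

**Step 1.** From any point of $\mathscr X$, iterate $\xi\leftarrow\Pi_{\mathscr X}(\xi+\nabla L_N(\xi))$, where $\Pi_{\mathscr X}$ is Euclidean projection. Stop once $L_N(\xi)\ge\max_{\mathscr X}L_N-1$, and regard $\xi$ as a signal with $|\xi|_*\le D$.

**Step 2.** Let $\theta_1$ solve the linear least squares problem $\min_{\theta\in\mathbb R^n}\|A_\theta\xi-B_\theta u+\kappa_\theta\|$.

**Step 3.** With $\phi_k(\theta)=\nabla x_k(\theta)$, iterate

$$\theta_{t+1}=\theta_t+\Big(\sum_{k=1}^N\phi_k(\theta_t)\phi_k(\theta_t)^T\Big)^{-1}\nabla l_N(\theta_t). \tag{3}$$

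*Remark 3.* Recursion (3) is that of Bi and Zhao (2014), with the regressors refiltered at each iteration. Step 1 is the same recursion for a constrained high-order FIR model, and each of its iterations is a convex quadratic program. Fitting a high-order model and then reducing it is a classical idea (Wahlberg, 1989).

**Conventions.** Constants $c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $p,q,\theta^*,\Theta,\rho,D,M,\sigma$. Constants $K$ and $\lambda_0$ may also depend on a probability level $\alpha$. None depends on $N$ or otherwise on the input, and $c,K$ may change from line to line. We write

$$\lambda=\lambda_N,\qquad\omega=\sqrt{\lambda\log\log\lambda},$$

and assume that $\lambda\ge\lambda_0$ is large unless stated otherwise. The symbol $o(1)$ refers to $\lambda\to\infty$, with the same uniformity.

## 3. FLATNESS OF THE MODEL SET

This section is deterministic. Compactness gives $|1/A_\theta|_*\lesssim1$ on $\Theta$. Every signal satisfies $|Hv|_*\le|H|_*|v|_*$ and $\sup_k|v_k|\le M|v|_*$. Since a signal is constant for $k\le0$, we also have

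$$\|Hv\|\le\sum_{j\ge0}|H_j|\big(\|v\|+\sqrt j\,|v|_*\big). \tag{4}$$

For an increment $w\in\mathbb R^n$, put $\dot A_w=A_w-1$ and $\Gamma_\theta w=B_wu-\kappa_w-\dot A_wx(\theta)$. Let $\Phi_\theta w$ be the signal $(\phi_k(\theta)^Tw)_k$. From $A_\theta x(\theta)=B_\theta u-\kappa_\theta$ we obtain

$$x(\theta+w)-x(\theta)=\frac{\Gamma_\theta w}{A_{\theta+w}},\qquad \Phi_\theta w=\frac{\Gamma_\theta w}{A_\theta}=\frac{Qu+\gamma}{A_\theta^2}, \tag{5}$$

where

$$(Q,\gamma)=S_\theta w:=\big(A_\theta B_w-\dot A_wB_\theta,\ \dot A_w(1)\kappa_\theta-A_\theta(1)\kappa_w\big).$$

Since $\deg Q\le d$, the map $S_\theta$ acts between spaces of dimension $n$.

This map is invertible at $\theta^*$. Indeed, $Q=0$ and coprimeness give $\dot A_w=A^*T$ and $B_w=B^*T$ for a polynomial $T$ with $T(0)=0$. The degree condition forces $T=0$, and then $\gamma=0$ gives $\kappa_w=0$. Fix a closed ball $U\subset\operatorname{int}\Theta$, centred at $\theta^*$, on which $S_\theta^{-1}$ is bounded.

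**Lemma 1.** Under Assumptions 1 and 2, let $\theta\in U$ and $w\in\mathbb R^n$.

(a) $\sqrt\lambda\,|w|\lesssim\|\Gamma_\theta w\|\asymp\|\Phi_\theta w\|$.

(b) If $\theta+w\in\Theta$ and $v=x(\theta+w)-x(\theta)$, then

$$\|v\|\asymp\|\Phi_\theta w\|,\qquad \|v-\Phi_\theta w\|\lesssim|w|\,\|v\|,\qquad |v|_*\lesssim|w|,\qquad |v-\Phi_\theta w|_*\lesssim|w|^2 .$$

**Proof.** Clearly $|\Gamma_\theta w|_*\lesssim|w|$. By Definition 1, (4) and (5),

$$\sqrt\lambda\,|w|\lesssim\|A_\theta\Gamma_\theta w\|\lesssim\|\Gamma_\theta w\|+|w|.$$

This proves the first inequality. For $A=A_\theta$ or $A=A_{\theta+w}$, (4) bounds each of $\|\Gamma_\theta w\|$ and $\|\Gamma_\theta w/A\|$ by a constant times the other, plus $c|w|$. The term $c|w|\lesssim\lambda^{-1/2}\|\Gamma_\theta w\|$ can be absorbed, which proves both equivalences. The remaining bounds follow from (4), (5) and the identity $v-\Phi_\theta w=-(\dot A_w/A_\theta)v$. □

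The second bound in (b) is a tangential cone condition in the sense of Hanke et al. (1995). It allows the distance from the tangent space to grow with $\|v\|$. The next lemma, the key to the paper, removes this dependence.

**Lemma 2.** Under Assumptions 1 and 2, let $\theta\in U$. For every $j\ge0$ there is $\beta\in\mathbb R^n$ with

$$|\beta|\lesssim\rho^{-j/2},\qquad\|z^ju-\Phi_\theta\beta\|\lesssim\rho^{-j/2}\sqrt\lambda . \tag{6}$$

Constant signals belong to the range of $\Phi_\theta$. For every signal $v$ there is $\beta$ with

$$|\beta|\lesssim|v|_*,\qquad\|v-\Phi_\theta\beta\|\lesssim\sqrt\lambda\,|v|_* . \tag{7}$$

**Proof.** Choose a unit eigenvector $(\gamma_0,Q_0)$ for $\lambda$, so that $\deg Q_0\le d$ and $\|Q_0u+\gamma_0\|=\sqrt\lambda$.

Suppose first that $|Q_0|\le1/(4M\sqrt{d+1})$. Then $|Q_0u_k+\gamma_0|\ge1/2$ for all $k$. Hence $\lambda\ge N/4$, and $\beta=0$ satisfies (6).

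Otherwise $|Q_0|\gtrsim1$. As $Q_0$ has at most $d$ zeros, some radius $t\in[\rho^{-1/4},\rho^{-1/2}]$ differs from all their moduli by at least a fixed positive constant. On $|\zeta|=t$, every zero $r$ then satisfies $|\zeta-r|\gtrsim1+|r|$. Factoring $Q_0$ gives $|Q_0(\zeta)|\gtrsim|Q_0|\gtrsim1$ on this circle.

Put $G(z)=z^jA_\theta(z)^2$ and, for $|z|<t$,

$$H(z)=\frac1{2\pi i}\oint_{|\zeta|=t}\frac{G(\zeta)}{Q_0(\zeta)}\frac{d\zeta}{\zeta-z},\qquad
Q_1(z)=\frac1{2\pi i}\oint_{|\zeta|=t}\frac{G(\zeta)}{Q_0(\zeta)}\,\frac{Q_0(\zeta)-Q_0(z)}{\zeta-z}\,d\zeta .$$

Cauchy's formula gives $G=Q_1+HQ_0$. All coefficients are real, and $Q_1$ is a polynomial of degree less than $d$. Moreover $|Q_1|\lesssim\rho^{-j/2}$ and $|H_m|\lesssim\rho^{-j/2}\rho^{m/4}$. We can therefore write

$$z^ju=\frac{Q_1u-H(1)\gamma_0}{A_\theta^2}+\frac{H}{A_\theta^2}\,(Q_0u+\gamma_0).$$

By (5), the first term is $\Phi_\theta\beta$ with $\beta=S_\theta^{-1}(Q_1,-H(1)\gamma_0)$. By (4), the second has norm at most $c\rho^{-j/2}(\sqrt\lambda+1)$. This proves (6).

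Finally, $1=\Phi_\theta S_\theta^{-1}(0,A_\theta(1)^2)$. Summing (6) over the coefficients of $v$ gives (7). □

*Remark 4.* The two integrals are the classical division formulas of Hermite and Weierstrass. Transtrum et al. (2010) used interpolation in a related way to explain why model manifolds are thin. What matters here is that the width is set by the *smallest* eigenvalue, for every input.

## 4. CONSISTENCY AND EFFICIENCY OF THE ML ESTIMATE

In this section the estimate is compared with a linear statistic. Write $x^*=x(\theta^*)$, $\phi_k=\phi_k(\theta^*)$ and $\Phi=\Phi_{\theta^*}$. Let

$$\ell_k(t)=\log F(\tau_k(x_k^*+t))-\log F(\tau_kx_k^*),\qquad\nu_k=\ell_k'(0),\qquad\mu_k=E\nu_k^2 .$$

Then $E\nu_k=0$, $|\nu_k|\lesssim1$ and $\mu_k=-E\ell_k''(0)\asymp1$. Define

$$I_N=\sum_{k\le N}\mu_k\phi_k\phi_k^T,\qquad\delta_N=I_N^{-1}\sum_{k\le N}\nu_k\phi_k,\qquad\eta=\Phi\delta_N,\qquad Z_N(v)=\sum_{k\le N}(\nu_k-\mu_k\eta_k)v_k .$$

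Lemma 1 gives $\lambda_{\min}(I_N)\gtrsim\lambda$. The linear functional $Z_N$ vanishes on the range of $\Phi$.

At some data lengths $\|\eta\|^2$ can be far larger than $\lambda$. We therefore need an expansion of $L_N$ whose error does not involve $\|\eta\|$. Put

$$\Lambda(v)=L_N(x^*+v)-L_N(x^*)-\tfrac12\delta_N^TI_N\delta_N-Z_N(v).$$

**Lemma 3.** Under Assumptions 1–3, for every $\alpha\in(0,1)$ there is an event of probability at least $1-\alpha$ on which the following hold for all $N$ with $\lambda_N\ge\lambda_0$.

(a) $|\delta_N|\le K\omega/\lambda$.

(b) $|Z_N(v)|\le K\omega|v|_*$ for every signal $v$.

(c) For every signal with $|v|_*\le3D$,

$$-c\|v-\eta\|^2-K(\lambda^{-1/10}+\omega|v|_*^2)\le\Lambda(v)\le-c^{-1}\|v-\eta\|^2+K(\lambda^{-1/10}+\omega|v|_*^2).$$

**Proof.** See Appendix A. □

**Theorem 4.** Under Assumptions 1–3, for every $\alpha\in(0,1)$ there are $K$ and $\lambda_0$, the same for all inputs bounded by $M$, such that the following holds with probability at least $1-\alpha$. Simultaneously for all $N$ with $\lambda_N\ge\lambda_0$, every maximizer in (2) satisfies

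$$|\hat\theta_N-\theta^*|\le K\sqrt{\frac{\log\log\lambda_N}{\lambda_N}} \tag{8}$$

and

$$\|x(\hat\theta_N)-x^*-\eta\|+\sqrt{\lambda_N}\,|\hat\theta_N-\theta^*-\delta_N|+\big|l_N(\hat\theta_N)-l_N(\theta^*)-\tfrac12\delta_N^TI_N\delta_N\big|\le K\lambda_N^{-1/20}. \tag{9}$$

**Proof.** Work on the event of Lemma 3. For $\theta^*+w\in\Theta$, set

$$v(w)=x(\theta^*+w)-x^*,\qquad\tilde v(w)=v(w)-\Phi w,\qquad\tilde l(w)=l_N(\theta^*+w)-l_N(\theta^*)-\tfrac12\delta_N^TI_N\delta_N .$$

Lemmas 1(b) and 3(b) give $|Z_N(v(w))|=|Z_N(\tilde v(w))|\le K\omega|w|^2$. Lemma 3(c) therefore yields

$$-c\|v(w)-\eta\|^2-K(\lambda^{-1/10}+\omega|w|^2)\le\tilde l(w)\le-c^{-1}\|v(w)-\eta\|^2+K(\lambda^{-1/10}+\omega|w|^2). \tag{10}$$

We first construct a model whose output nearly equals $x^*+\eta$. Let $\beta_N(v)=I_N^{-1}\sum_{k\le N}\mu_k\phi_kv_k$ be the weighted least squares coefficient of a signal $v$. Comparison with the vector $\beta$ of (7) gives the first bound below. Lemma 1(a), applied to $\beta_N(v)-\beta$, then gives the second:

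$$\|v-\Phi\beta_N(v)\|\lesssim\sqrt\lambda\,|v|_*,\qquad|\beta_N(v)|\lesssim|v|_* .$$

Since $\delta_N=o(1)$ and $|\tilde v(w)|_*\lesssim|w|^2$, the continuous map $w\mapsto\delta_N-\beta_N(\tilde v(w))$ sends the ball $|w|\le2|\delta_N|$ into itself. By Brouwer's theorem it has a fixed point $w^\circ$. At this point

$$v(w^\circ)-\eta=\tilde v(w^\circ)-\Phi\beta_N(\tilde v(w^\circ)),$$

and hence

$$\|v(w^\circ)-\eta\|+\sqrt\lambda\,|w^\circ-\delta_N|\lesssim\sqrt\lambda\,|\delta_N|^2\le K\lambda^{-1/4}. \tag{11}$$

Also $\omega|w^\circ|^2\le K\omega^3/\lambda^2\le K\lambda^{-1/10}$. Thus (10) gives $\tilde l(w^\circ)\ge-K\lambda^{-1/10}$.

Now let $\hat w=\hat\theta_N-\theta^*$ and $r=\|v(\hat w)-\eta\|$. Lemma 1 at the point $\theta^*+w^\circ\in U$ shows that

$$\sqrt\lambda\,|\hat w-w^\circ|\le cr+K\lambda^{-1/4}. \tag{12}$$

Hence $\omega|\hat w|^2\le o(1)r^2+K\lambda^{-1/10}$. Since $\tilde l(\hat w)\ge\tilde l(w^\circ)$, (10) implies

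$$-K\lambda^{-1/10}\le\tilde l(\hat w)\le-(c^{-1}-o(1))r^2+K\lambda^{-1/10}.$$

So $r^2+|\tilde l(\hat w)|\le K\lambda^{-1/10}$. With (11) and (12) this proves (9), and Lemma 3(a) then gives (8). □

The main result follows.

**Theorem 5.** Under Assumptions 1–3, the following are equivalent:

(i) $\lambda_N\to\infty$;

(ii) $\hat\theta_N\to\theta^*$ almost surely, for every $\theta^*$ allowed by Assumption 1;

(iii) some estimator converges in probability to $\theta^*$, for every such $\theta^*$.

In that case $|\hat\theta_N-\theta^*|=O(\sqrt{\log\log\lambda_N/\lambda_N})$ almost surely. If in addition the noise is white, then $I_N$ is the Fisher information and

$$I_N^{1/2}(\hat\theta_N-\theta^*)\Rightarrow\mathcal N(0,\mathrm{Id}),\qquad2\big(l_N(\hat\theta_N)-l_N(\theta^*)\big)\Rightarrow\chi_n^2 .$$

**Proof.** *Sufficiency.* Letting $\alpha\to0$ in Theorem 4 shows that (i) implies (ii) and the rate. Clearly (ii) implies (iii).

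*Necessity.* The sequence $\lambda_N$ is nondecreasing; suppose that its limit $\lambda_\infty$ is finite. The sets of unit vectors $(Q,\gamma)$ with $\|Qu+\gamma\|^2\le\lambda_\infty$ are nonempty, compact and decreasing in $N$. Take a common point and put $w=tS_{\theta^*}^{-1}(Q,\gamma)$.

For small $t\ne0$, the point $\theta^*+w$ also satisfies Assumption 1, and

$$x(\theta^*+w)-x^*=\frac{t(Qu+\gamma)}{A^*A_{\theta^*+w}}.$$

By (4), its norm is $O(|t|)$ uniformly in $N$. The Kullback–Leibler divergence between the two Gaussian laws of $(y_k-C)_{k\le N}$ is at most $\frac\sigma2\|x(\theta^*+w)-x^*\|^2$. For small $t$, the two laws of the binary data are thus within total variation distance $1/2$ for every $N$. This excludes (iii).

*Efficiency.* For white noise, $I_N^{1/2}\delta_N$ has identity covariance and is a sum of independent centred vectors bounded by $c/\sqrt\lambda$. It is asymptotically standard normal by Lindeberg's theorem. In particular, $\|\eta\|$ is bounded in probability. In the notation of the previous proof, Lemma 1(b) gives

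$$|I_N^{1/2}(\hat w-\delta_N)|\lesssim\|\Phi\hat w-\eta\|\le r+c|\hat w|(r+\|\eta\|)\to0$$

in probability. This proves the first limit, and (9) gives the second. □

*Remark 5.* The order of the rate cannot be improved in general. For $p=q=0$, white noise and an input alternating between 0 and 1, the estimate is eventually a smooth invertible function of two empirical frequencies. The classical law of the iterated logarithm then applies, with $\lambda_N\asymp N$.

## 5. CONVERGENCE OF THE ITERATIVE ESTIMATE

We now show that the algorithm finds the global maximum. Lemma 2 takes the place of the concavity that is available for FIR models.

**Theorem 6.** Under Assumptions 1–3, Step 1 contracts with ratio $1-\epsilon$ on every data set and meets its stopping rule within $O(\log 2N)$ iterations. With probability at least $1-\alpha$, simultaneously for all $N$ with $\lambda_N\ge\lambda_0$, the maximizer $\hat\theta_N$ is unique, recursion (3) is well defined, and

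$$|\theta_t-\hat\theta_N|\le(1-\epsilon/2)^{t-1},\qquad t\ge1 .$$

**Proof.** *Step 1.* On $\mathscr X$, the map $\xi\mapsto\xi+\nabla L_N(\xi)$ acts coordinatewise with slopes in $[0,1-\epsilon]$. Projection is nonexpansive, so the iteration contracts to its fixed point, which maximizes the concave function $L_N$ on $\mathscr X$. Both the diameter of $\mathscr X$ and the Lipschitz constant of $L_N$ on it are $O(\sqrt N)$. This gives the iteration count.

Now work on the event of Lemma 3. Let $\hat\theta$ be any maximizer and $\hat x=x(\hat\theta)$. By (8), $\hat\theta=\theta^*+o(1)$. Lemma 3 and (9) give

$$L_N(x^*+v)-L_N(\hat x)\le K\omega-c^{-1}\|v-\eta\|^2\qquad\text{for }|v|_*\le3D. \tag{13}$$

Since $L_N(\xi)\ge L_N(\hat x)-1$, we get $\|\xi-\hat x\|\le K\sqrt\omega$.

*Step 2.* For $\theta=\hat\theta+w$,

$$A_\theta\xi-B_\theta u+\kappa_\theta=A_\theta(\xi-\hat x)-\Gamma_{\hat\theta}w .$$

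Comparing the minimizer $w_1=\theta_1-\hat\theta$ with $w=0$ and using (4), we find

$$\sqrt\lambda\,|w_1|\lesssim\|\Gamma_{\hat\theta}w_1\|\le K(1+|w_1|)\sqrt\omega .$$

As $\omega=o(\lambda)$, it follows that $w_1=o(1)$ and $\theta_1\in U$. Lemma 1 then gives $\|x(\theta_1)-\hat x\|\le K_1\sqrt\omega$, for a constant $K_1$ that we now fix.

*The residual at the maximum.* Let $g=\nabla L_N(\hat x)$. We claim that

$$|\langle g,v\rangle|\le o(\lambda)\,|v|_*\quad\text{for every signal }v. \tag{14}$$

Since $\hat\theta$ is an interior maximum, $g$ is orthogonal to the range of $\Phi_{\hat\theta}$. For $|v|_*\le1$, Lemma 2 provides $v'=v-\Phi_{\hat\theta}\beta$ with $|v'|_*\lesssim1$ and $\|v'\|^2\lesssim\lambda$. Take $h=\pm\sqrt{\omega/\lambda}$. The bound $-(\log F)''<1$ and (13) give

$$h\langle g,v\rangle-\tfrac12h^2\|v'\|^2\le L_N(\hat x+hv')-L_N(\hat x)\le K\omega .$$

Thus $|\langle g,v\rangle|\le K\sqrt{\omega\lambda}$, proving (14).

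*Step 3.* Suppose that $\theta\in U$ and that $\Delta=x(\theta)-\hat x$ satisfies $\|\Delta\|\le K_1\sqrt\omega$. By Lemma 1, $\Phi_\theta$ has full rank and $|\theta-\hat\theta|\lesssim\|\Delta\|/\sqrt\lambda=o(1)$. Let $P$ be the orthogonal projection of $\mathbb R^N$ onto the range of $\Phi_\theta$. Lemma 1(b) gives

$$\|\Delta-P\Delta\|\le o(1)\|\Delta\| .$$

Any unit vector $v=\Phi_\theta\beta$ has $|\beta|\lesssim\lambda^{-1/2}$. By (5), the signal $\hat v=(A_\theta/A_{\hat\theta})^2v$ lies in the range of $\Phi_{\hat\theta}$. Moreover,

$$|v-\hat v|_*\lesssim|\theta-\hat\theta|\,|\beta|\lesssim\|\Delta\|/\lambda .$$

Since $\langle g,v\rangle=\langle g,v-\hat v\rangle$, (14) yields $\|Pg\|\le o(1)\|\Delta\|$.

By the mean value theorem, $\nabla L_N(x(\theta))=g-W\Delta$, where $W$ is diagonal with entries in $[\epsilon,1]$. The increment $w$ in (3) satisfies $\Phi_\theta w=P(g-W\Delta)$. So $\|\Phi_\theta w\|\le2\|\Delta\|$, which gives $w=o(1)$ and $\theta+w\in U$. Another use of Lemma 1(b) gives

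$$\|x(\theta+w)-\hat x\|\le\|\Delta-P\Delta\|+\|Pg\|+\|P(\mathrm{Id}-W)\Delta\|+o(1)\|\Delta\|\le(1-\epsilon/2)\|\Delta\| .$$

By induction and Lemma 1,

$$|\theta_t-\hat\theta|\le cK_1\sqrt{\omega/\lambda}\,(1-\epsilon/2)^{t-1},$$

and the prefactor is at most 1 when $\lambda_0$ is large. The iterates do not depend on which maximizer was chosen, so the maximizer is unique. □

## 6. EXACT OUTPUTS AND A COUNTEREXAMPLE

### 6.1 Output-error least squares

Suppose that $y_k$ itself is observed. Delete $\kappa$ from $\theta$, the entry 1 from $\psi_k$, and the constant from every signal, so that $n=d+1$. Put $L_N(x)=-\frac12\|y-x\|^2$. Then (2) is the classical output-error estimate.

**Theorem 7.** In this setting, under Assumptions 1 and 3, Theorems 4–6 hold with $\epsilon=1$ for every deterministic input with $u_k=0$ for $k\le0$, bounded or not. The constants do not depend on the input.

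**Proof.** The proofs of Lemmas 1 and 2 use $M$ only to handle the case where $|Q_0|$ is small. Now $|Q_0|=1$, so both lemmas hold for every input.

Take $\nu_k=e_k$ and $\mu_k=1$. A linear form $\sum f_ke_k$ is Gaussian with variance at most $\sigma\sum f_k^2$, so Appendix A.1 proves Lemma 3(a) and (b). Part (c) becomes the identity $\Lambda(v)=-\frac12\|v-\eta\|^2$.

The proofs of Theorems 4–6 now apply, with three simplifications: $I_N^{1/2}\delta_N$ is exactly standard normal for white noise, Step 1 ends after one iteration, and $W=\mathrm{Id}$. □

### 6.2 Failure with two inputs

Divergent information alone does not make a nonlinear ML estimate strongly consistent. Consider white noise, the known threshold $C=0$, and

$$x(\theta)=\frac{b_1u+b_2u'}{1-az},\qquad\theta=(a,b_1,b_2)\in[-\tfrac12,\tfrac12]\times[-1,1]\times[0,2],\qquad\theta^*=(0,0,1).$$

**Theorem 8.** There are deterministic $\{0,1\}$-valued inputs $u,u'$ such that

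$$\lambda_{\min}(I_N)\to\infty,\qquad\inf_{\theta\ne\theta^*}\frac{\|x(\theta)-x^*\|}{|\theta-\theta^*|}\to\infty,$$

and yet $\limsup_N|\hat a_N|\ge1/4$ almost surely, for both binary and exact outputs.

**Proof.** Let $u$ be the indicator of the positive even times. Let $u'$ be the indicator of positive even times $T_1<T_2<\cdots$, to be chosen with $T_{j+1}\ge2T_j$. We have

$$(1-az)(x(\theta)-x^*)=\Phi(\theta-\theta^*)=b_1u+(b_2-1)u'+azu' .$$

For $T_j\le N<T_{j+1}$, its squared norm is at least

$$(\lfloor N/2\rfloor-j)b_1^2+j(b_1+b_2-1)^2+(j-1)a^2 .$$

This proves both divergence statements.

Put $\bar b=b_1/(1-a^2)$. Up to geometric transients starting at $0,T_1,\dots,T_j$, the sequence $x(\theta)$ equals $\bar b$ at even times and $a\bar b$ at odd times. Consequently, up to a term free of $\theta$, the criterion $l_N(\theta)$ differs by at most $Y_j$ from

$$l_N^{\rm even}(\bar b)+l_N^{\rm odd}(a\bar b). \tag{15}$$

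Here $Y_j$ is an almost surely finite variable determined by the noise and $T_1,\dots,T_j$. The two functions in (15) are sums over the even and the odd $k\le N$. Their summands are $\log(2F(t\operatorname{sign}e_k))$ for binary outputs and $te_k-t^2/2$ for exact outputs.

For even $N$, let $G_N$ be the maximum of (15) over $a=1/2$, minus its maximum over $|a|\le1/4$. This variable does not depend on the pulse times. Rescale $t$ by a suitable multiple of $N^{-1/2}$. By Taylor expansion and the central limit theorem, the two sums converge in law, locally uniformly, to $X_1t-t^2/2$ and $X_2t-t^2/2$, where $X_1,X_2$ are independent standard normal variables. Concavity makes the maximizers tight. Therefore

$$G_N\Rightarrow h(\tfrac12)-\max_{|a|\le1/4}h(a),\qquad h(a)=\frac{(X_1+aX_2)^2}{2(1+a^2)} .$$

This limit is unbounded above, as one sees along the ray $(X_1,X_2)=(2r,r)$. Hence $P(\limsup G_N\ge r)>0$ for every $r$. Since $G_N$ is symmetric in the pairs $(e_{2i-1},e_{2i})$, the Hewitt–Savage zero–one law gives $\limsup G_N=\infty$ almost surely.

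Choose $T_{j+1}$ so large that, for each of the two criteria, with probability at least $1-2^{-j}$ some even $N\in[T_j,T_{j+1})$ has $G_N>2Y_j$. At such an $N$, every maximizer has $|\hat a_N|>1/4$. The Borel–Cantelli lemma completes the proof. □

## 7. SUMMARY

For a stable single-input rational system with a binary sensor of unknown threshold, the ML estimate is strongly consistent for exactly those bounded deterministic inputs that permit consistent estimation at all. One eigenvalue bounds its error, and once that eigenvalue is large the estimate can be computed at a fixed exponential rate. The same holds for exact outputs without any bound on the input, while a second input can destroy strong consistency.

Efficiency was proved only for white noise, and the constants were not optimized. It remains to treat unbounded inputs with a binary sensor, and to characterize the multi-input experiments for which ML is strongly consistent. Under feedback, divergence of $\lambda_{\min}$ is insufficient already for linear least squares (Lai and Wei, 1982).

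## Appendix A. PROOF OF LEMMA 3

Four union bounds are used below. In each, $K$ is chosen to make the failure probability at most $\alpha/4$. The threshold $\lambda_0$ is enlarged afterwards.

### A.1 Maximal inequalities and parts (a), (b)

Chen et al. (2015, Theorem 1) proved the following. If a centred Gaussian vector $(e_k)$ has unit variances and covariance at most $\sigma\,\mathrm{Id}$, then

$$E\prod_kg_k(e_k)\le\prod_k\big(Eg_k(e_k)^\sigma\big)^{1/\sigma}$$

for nonnegative measurable $g_k$. Combined with Hoeffding's lemma, this shows that centred functions $X_k$ of $e_k$ with $|X_k|\le f_k$ satisfy

$$P\Big(\Big|\sum X_k\Big|>r\Big(\sum f_k^2\Big)^{1/2}\Big)\le2e^{-r^2/(2\sigma)} . \tag{A.1}$$

Consider a family $Y_N=\sum_kf_{N,k}\nu_k$ with deterministic coefficients that vanish for $k>N$. Put $t_N=\sum_k\mu_kf_{N,k}^2$, and suppose that

$$\sum_k\mu_kf_{N,k}f_{N',k}=\min(t_N,t_{N'}). \tag{A.2}$$

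By (A.1), the increments are sub-Gaussian for the metric $c|t_N-t_{N'}|^{1/2}$. Adjoin the value 0 at $t=0$. The entropy integral of $[0,T]$ in this metric is $O(\sqrt T)$. Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6) therefore gives

$$P\Big(\sup_{N:\,t_N\le T}|Y_N|>r\sqrt T\Big)\le ce^{-r^2/c}. \tag{A.3}$$

Orthogonality of the type (A.2) also underlies the linear theory of Anderson and Taylor (1976) and Lai, Robbins and Wei (1979).

*Part (a).* For a fixed vector $\beta$, the family $Y_N=\beta^T\delta_N$ has $f_{N,k}=\beta^TI_N^{-1}\phi_k$ and $t_N=\beta^TI_N^{-1}\beta$. For $N\le N'$, the left side of (A.2) equals $t_{N'}\le t_N$, so (A.2) holds.

For coordinate vectors $\beta$ we have $t_N\lesssim1/\lambda_N$. Apply (A.3) to the indices with $2^i\le\lambda_N<2^{i+1}$, taking $T=c2^{-i}$ and $r^2=K\log i$. Summing over $i\ge2$ proves (a).

*Part (b).* With $\beta_N(v)=I_N^{-1}\sum_{k\le N}\mu_k\phi_kv_k$,

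$$Z_N(v)=\sum_{k\le N}\nu_k\big(v-\Phi\beta_N(v)\big)_k .$$

For $N\le N'$, the normal equations show that the left side of (A.2) equals $t_N\le t_{N'}$. For $v=z^ju$, (6) gives $t_N\lesssim\rho^{-j}\lambda_N$.

Apply (A.3) on the same dyadic ranges, with $T=c\rho^{-j}2^i$ and $r^2=K\log(i(j+2))$. Summing over $i$ and $j$ gives

$$|Z_N(z^ju)|\le K\rho^{-j/2}\sqrt{\lambda\big(\log\log\lambda+\log(j+2)\big)}\le K\rho^{-j}\omega .$$

Since $Z_N$ vanishes on constants, (b) follows by linearity.

### A.2 A partition of the time axis

We claim that the positive integers split into deterministic sets $J_1,J_2,\dots$ such that, for every signal $v$,

$$\#J_m\lesssim m^22^m,\qquad v_k^2\le2^{1-m}\big(\|v\|^2+|v|_*^2\big)\quad(k\in J_m,\ k\le N). \tag{A.4}$$

The proof adapts a standard determinant argument to infinitely many lags; compare Guo (1995) and Lattimore and Szepesvári (2020, Exercise 19.3).

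Let $\chi_k=(1,u_k,\rho u_{k-1},\rho^2u_{k-2},\dots)$, a finitely supported vector. Put

$$V_k=\mathrm{Id}+\sum_{i=1}^k\chi_i\chi_i^T,\qquad h_k=\chi_k^TV_k^{-1}\chi_k\in(0,1),\qquad J_m=\{k:2^{-m}<h_k\le2^{1-m}\}.$$

A signal $v=Hu+\gamma$ has $v_k=\chi_k^Tg$ with $g=(\gamma,H_0,H_1/\rho,\dots)$. The Cauchy–Schwarz inequality gives $v_k^2\le h_k\,g^TV_kg$, which proves the second part of (A.4).

For the first part, take any $r$ indices of $J_m$ and form $V_k',h_k'$ from these indices alone. Then $h_k'\ge h_k$, and adding index $k$ multiplies the determinant by $1/(1-h_k')$. By Hadamard's inequality,

$$r2^{-m}\le\sum h_k'\le\log\det\Big(\mathrm{Id}+\sum\chi_k\chi_k^T\Big)\le\log(1+r)+\sum_{j\ge0}\log(1+rM^2\rho^{2j})\lesssim\log^2(2r).$$

Hence $r\lesssim m^22^m$.

Now let $k\in J_m$ and $N\ge k$. By (A.4) and Lemma 1(a), $(\phi_k^Tw)^2\lesssim2^{-m}w^TI_Nw$ for all $w$. Thus $\phi_k^TI_N^{-1}\phi_k\lesssim2^{-m}$. Apply (A.3) to $\phi_k^T\delta_N$ with $r^2=Km$, and sum over $k\in J_m$ and $m\ge1$. Simultaneously in $N$, we obtain

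$$\eta_k^2\le Km2^{-m}\qquad(k\in J_m,\ k\le N). \tag{A.5}$$

Together with (a), this gives

$$\sum_{k\le N}|\eta_k|^3\le K(\omega/\lambda)^{1/2}\sum_mm^22^m(m2^{-m})^{5/4}\le K\lambda^{-1/10}. \tag{A.6}$$

### A.3 Part (c)

Let $\bar\ell_k(t)=E\ell_k(t)$ and $R_k(t)=\ell_k(t)-\bar\ell_k(t)-\nu_kt$. The definitions give

$$\Lambda(v)=\sum_{k\le N}R_k(v_k)-\sum_{k\le N}\mathcal E_k,\qquad\mathcal E_k=-\bar\ell_k(v_k)-\mu_k\eta_kv_k+\tfrac12\mu_k\eta_k^2 .$$

*The terms $\mathcal E_k$.* On $|t|\le3MD$ we have $-\bar\ell_k(t)\asymp t^2$ and $|\bar\ell_k(t)+\mu_kt^2/2|\lesssim|t|^3$. Thus

$$\mathcal E_k=\tfrac12\mu_k(v_k-\eta_k)^2+O\big(|v_k-\eta_k|^3+|\eta_k|^3\big).$$

If $|v_k-\eta_k|$ is below a small fixed constant, the first cubic term is absorbed by the quadratic one. Otherwise, since $\sup_k|\eta_k|=o(1)$, the bound $-\bar\ell_k(v_k)\asymp v_k^2$ gives $\mathcal E_k\asymp(v_k-\eta_k)^2$ directly. Summing and using (A.6),

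$$c^{-1}\|v-\eta\|^2-K\lambda^{-1/10}\le\sum_{k\le N}\mathcal E_k\le c\|v-\eta\|^2+K\lambda^{-1/10}. \tag{A.7}$$

*The terms $R_k$.* Each $R_k(t)$ is a centred function of $e_k$. On $|t|\le3MD$ it is uniformly Lipschitz in $t$ and satisfies $|R_k(t)|\lesssim t^2$.

The ball $|v|_*\le3D$ has an $8^{-m}$-net in the supremum norm with at most $e^{cm^2}$ points. To obtain one, keep $O(m)$ coefficients and round each towards zero to $O(m)$ binary digits. As $N$ varies, $J_m\cap[1,N]$ takes at most $\#J_m$ nonempty values. Apply (A.1) with $r=Km$ to every net point and every such set, and sum over $m$. This yields

$$\Big|\sum_{k\in J_m,\,k\le N}R_k(v_k)\Big|\le Km\Big(\sum_{k\in J_m,\,k\le N}v_k^4\Big)^{1/2}+K2^{-m} \tag{A.8}$$

for all $m$, all $N$ and all $|v|_*\le3D$. The last term covers the passage from the net to the ball, which costs at most $K(\#J_m+m\sqrt{\#J_m})8^{-m}$.

Put $T=1+\|v-\eta\|^2$. Applying (A.4) to $v-\eta$, and (A.5) to $\eta$, gives

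$$\sum_{k\in J_m,\,k\le N}(v_k-\eta_k)^4\lesssim2^{-m}T^2,\qquad\sum_{k\in J_m,\,k\le N}\eta_k^4\le Km^42^{-m}.$$

So (A.8) is at most $Km^32^{-m/2}T$. The sets $J_m$ with $2^m>\lambda^{1/4}$ therefore contribute at most $K\lambda^{-1/10}T$ in total. The remaining sets contain $O(\lambda^{1/4}\log^2\lambda)=O(\omega)$ indices, each contributing $O(|v|_*^2)$. Hence

$$\Big|\sum_{k\le N}R_k(v_k)\Big|\le K\lambda^{-1/10}\big(1+\|v-\eta\|^2\big)+K\omega|v|_*^2 .$$

Combining this with (A.7), and enlarging $\lambda_0$ to absorb $K\lambda^{-1/10}\|v-\eta\|^2$, proves (c). □
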